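\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sS}{\mathsf{S}}

\begin{document}

\begin{center}
{\Large Generalized Gibbs Ensembles of the Toda Chain:\\[1mm]
Exponentially Small Finite Size Corrections\\[1mm] and Poisson Statistics}
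\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}. We consider the periodic Toda chain of $N$ particles in a generalized Gibbs ensemble at pressure $P>0$. The potential is only assumed to be measurable, bounded from below, and to grow at least as $(2P+1+\varepsilon)\log|x|$. We prove that the thermodynamic Bethe ansatz gives the partition function up to a relative error $\e^{-cN}$, uniformly under bounded changes of the potential. A solvable example shows that the exponential order is optimal. The mean density of states of the Lax matrix converges exponentially fast in total variation. Its limit governs the spectrum down to the level spacing: the unfolded eigenvalues are asymptotically Poisson, in the bulk and at the edges.

\section{Introduction}

Generalized hydrodynamics divides an integrable system into fluid cells, each of them in a generalized Gibbs ensemble (GGE). A cell contains finitely many particles, but its equation of state is taken from the thermodynamic Bethe ansatz (TBA), which refers to infinite volume. One would like to know how large an error is made in this way, and down to which spectral resolution the TBA density of states can be trusted. Since the GGE is selected by the dynamics, the answer should not depend on a special form of its chemical potentials.

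For the classical Toda chain a GGE is labelled by a pressure $P$ and a potential $V$. Spohn \cite{S20} compared the Lax matrix with the Dumitriu-Edelman model \cite{DE02}. For confining polynomial $V$ he showed that the free energy is the Lagrange multiplier $\lambda$ of the TBA equation and that the density of states (DOS) is the $P$-derivative of its solution. Doyon \cite{D19} arrived at the same equation through scattering theory. The proof in \cite{S20} uses a transfer matrix, whose spectral gap also controls finite size corrections for a fixed polynomial. Along these lines Mazzuca and Memin \cite{MM23} obtained a central limit theorem and exponential decay of correlations. On the dynamical side we mention the recent work of Aggarwal and Nicoletti \cite{AN26a,AN26b}.

If $V$ is not a polynomial, the interaction has infinite range and this transfer matrix is no longer available. Guionnet and Memin \cite{GM22} used large deviations to extend Spohn's formulas to continuous potentials which are asymptotic to an even monomial. Grava, Guionnet, Kozlowski, and Little \cite{GGKL26} proved a large deviation principle with an explicit rate function, for the chain of fixed positive length and differentiable potentials of power growth. Such results concern the logarithm of the partition function to precision $o(N)$, and the spectrum on the macroscopic scale. On the scale of the level spacing, Poisson statistics is known for localized operators with independent disorder \cite{M96} and for $\beta$-ensembles at high temperature \cite{BP15,NT20,L21}. The Lax matrix of a general GGE belongs to neither class.

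In this note we prove that the partition function equals $\e^{-N\lambda}(1+O(\e^{-cN}))$ for measurable potentials which are bounded from below and grow at least as $(2P+1+\varepsilon)\log|x|$. The constants do not involve any regularity of $V$. We may therefore change $V$ on a window containing only a few eigenvalues, which yields the local spectral statistics.

Our starting point is the joint eigenvalue density in the separated variables of van Moerbeke \cite{vM76}, as in \cite{GGKL26}. We show that it is exponentially close, in $L^1$, to a truncated Gaudin determinant. Expanding such a determinant into forests to obtain the TBA is an idea of Kostov, Serban, and Vu \cite{KSV18}, see also \cite{DHY23} for classical particles. The absence of an $O(1)$ correction for periodic Bethe systems was argued by Pozsgay \cite{P10}. For the Toda chain the forest identity includes unphysical configurations, on which the determinant has no definite sign. Our main new step is to remove them by analytic continuation in an auxiliary coupling constant.

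\section{Toda lattice, GGE, and main results}\label{sec2}

The periodic Toda chain has the hamiltonian $\sum_{j=1}^N(\frac12p_j^2+\e^{-r_j})$, with momenta $p_j$ and stretches $r_j$. Set $a_j=\e^{-r_j/2}$. The Lax matrix $L_N$ is the symmetric matrix whose only nonzero entries are $(L_N)_{j,j}=p_j$ and $(L_N)_{j,j+1}=(L_N)_{j+1,j}=a_j$, indices modulo $N$. Its eigenvalues $\bx=(x_1,\dots,x_N)$ are conserved, as is the length $\ell=\sum_jr_j$. For a Borel function $V:\R\to(-\infty,\infty]$ the GGE is the probability measure
\begin{equation}
Z_N(V,P)^{-1}\,\e^{-\tr V(L_N)-P\ell}\,\dd^Nr\,\dd^Np ,
\end{equation}
with average $\langle\cdot\rangle_N$. Let $\omega(x)=1+\log(1+|x|^2)$. For $K\ge2$ we write $(V,P)\in\cC_K$ if
\begin{equation}\label{class}
K^{-1}\le P\le K,\qquad V\ge \big(P+\tfrac12+K^{-1}\big)\omega-K,\qquad \int_\R\e^{-V}\dd x\ge K^{-1}.
\end{equation}
The coefficient $P+\frac12$ is the natural threshold. The measure $\e^{-P\ell}\dd^Nr\,\dd^Np$ is homogeneous of degree $N(2P+1)$ under dilations of $L_N$. Thus for $V=(P+\frac12)\omega$ all large dyadic shells contribute at least a fixed amount, and $Z_N=\infty$.

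Throughout, $c$ and $C$ are positive constants which depend only on $K$ and may change from line to line. The symbol $o(1)$ refers to $N\to\infty$ and is uniform over $\cC_K$ and over all other variables. For a measure or density $\mu$ and a kernel $T$ we write $\mu(f)=\int f\dd\mu$ and $T\mu(x)=\int T(x,y)\mu(\dd y)$. Also $\ell_-=\max(0,-\ell)$ and $\log_-u=\max(0,-\log u)$.

With $T(x,y)=2\log|x-y|$, the TBA equation of \cite{S20} reads
\begin{equation}\label{tba}
\varrho=\exp(\lambda-V+T\varrho),\qquad \int_\R\varrho\,\dd x=P .
\end{equation}
We look for $\lambda\in\R$ and a density $\varrho$ such that $(1+|x|)^{1+\varepsilon}\varrho$ is bounded for some $\varepsilon>0$. The following facts are proved in the Appendix.

\begin{proposition}\label{ptba}
For $(V,P)\in\cC_K$, equation \eqref{tba} has a unique solution $\varrho$, $\lambda=\lambda(V,P)$, and $|\lambda|\le C$. The derivative $\nu=\partial_P\varrho$ exists and is a probability density. If $f$ is a real Borel function with $|f|\le\omega$ and $\kappa\in[-1,1]$, then $\lambda(z)=\lambda(V+zf,P+z\kappa)$ extends analytically to $|z|<c$, with $|\lambda(z)|\le C$ and $\lambda'(0)=\nu(f)+\kappa\,\partial_P\lambda$.
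\end{proposition}

The Gaudin matrix $G=G(\bx,\ell)$ is defined by
\begin{equation}
G_{jk}=-T(x_j,x_k)\quad(j\ne k),\qquad G_{jj}=\ell+\sum_{k\ne j}T(x_j,x_k).
\end{equation}
Its rows sum to $\ell$, so $\ell^{-1}\det G$ is a polynomial in $\ell$. Our \textbf{main result} is the following.

\begin{theorem}\label{main}
For all $(V,P)\in\cC_K$ and $N\ge C$,
\begin{equation}\label{mainbound}
\big|\e^{N\lambda(V,P)}Z_N(V,P)-1\big|\le \e^{-cN}.
\end{equation}
Moreover, the joint law of the randomly labelled eigenvalues and the length is within total variation distance $\e^{-cN}$ of the signed measure
\begin{equation}\label{gaudinlaw}
\frac{1}{(N-1)!}\exp\Big[N\lambda-P\ell-\sum_{j=1}^NV(x_j)\Big]\frac{\det G(\bx,\ell)}{\ell}\,\dd^Nx\,\dd\ell ,
\end{equation}
restricted to the set $\cA$ defined in \eqref{defA}.
\end{theorem}

In Section \ref{sec7} we give a fixed potential for which the left side of \eqref{mainbound} is $q^{N+o(N)}$ along even $N$, with $0<q<1$. Thus the exponential order cannot be improved. The same accuracy holds for GGE averages, susceptibilities, and higher cumulants.

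\begin{theorem}\label{averages}
Let $(V,P)\in\cC_K$, $N\ge C$, and let $f,\kappa,\lambda(z)$ be as in Proposition \ref{ptba}. For every $k\ge1$ the $k$-th cumulant of $\tr f(L_N)+\kappa\ell$ differs from $(-1)^{k+1}N\lambda^{(k)}(0)$ by at most $k!\,C^k\e^{-cN}$. In particular, the mean DOS $\nu_N=\langle N^{-1}\sum_j\delta_{x_j}\rangle_N$ and the mean stretch satisfy
\begin{equation}\label{tv}
\|\nu_N-\nu\|_{\mathrm{TV}}\le\e^{-cN},\qquad |\langle r_1\rangle_N-\partial_P\lambda|\le\e^{-cN}.
\end{equation}
If in addition $V/\omega\to\infty$ at infinity, then $|N^{-1}\langle\tr L_N^n\rangle_N-\nu(x^n)|\le C_{n,V,K}\,\e^{-cN}$ for each $n\ge1$.
\end{theorem}

Finally, $\nu$ describes the spectrum on all scales down to the level spacing.

\begin{theorem}\label{local}
Let $(V,P)\in\cC_K$ and $N\ge C$. If the Borel function $f$ vanishes outside a Borel set $B$ and $|f|\le K$, then
\begin{equation}\label{laplace}
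\Big|\log\big\langle\e^{-\tr f(L_N)}\big\rangle_N-N\nu(\e^{-f}-1)\Big|\le CN\|f\|_\infty^2\,\nu(B)^2\log\frac{2}{\nu(B)}+\e^{-cN}.
\end{equation}
For fixed $(V,P)$ the following limits hold in distribution as $N\to\infty$.

\noindent(i) Let $\mathcal N(x)=\int_{-\infty}^x\nu(y)\dd y$ and $u\in[0,1]$. The points $N(\mathcal N(x_j)-u)$ converge to a Poisson process of unit intensity, on $\R$ if $0<u<1$, on $\R_+$ if $u=0$, and on $\R_-$ if $u=1$.

\noindent(ii) At every Lebesgue point $E$ of $\nu$, the points $N(x_j-E)$ converge to a Poisson process of intensity $\nu(E)$.

\noindent(iii) If $\nu(B_N)\to0$ and $n_N=N\nu(B_N)\to\infty$, then $(\#\{j:x_j\in B_N\}-n_N)/\sqrt{n_N}$ converges to a unit Gaussian.
\end{theorem}

\section{Eigenvalue density, Gaudin matrix}\label{sec3}

This section does not involve $V$ or $P$, and its constants are absolute. Let $N\ge4$,
\[
A=\prod_ja_j=\e^{-\ell/2},\qquad \chi(z)=\det(z-L_N)=\prod_j(z-x_j).
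\]
Up to normalization, formula \eqref{sov} below is contained in \cite[(1.30)--(1.32)]{GGKL26}. We derive it because we need the exact constant.

Delete the last row and column of $L_N$. The remaining Jacobi matrix has eigenvalues $\mu_1<\dots<\mu_{N-1}$, characteristic polynomial $q$, and normalized eigenvectors $w_k$. Set $u_k=w_k(1)^2$. Its entries are in bijection with pairs consisting of an ordered $\mu$ and a positive probability vector $u$. The Jacobian formula \cite[Lemma 2.9]{DE02}, written in our variables, is
\[
\prod_{j\le N-1}\dd p_j\prod_{j\le N-2}\dd r_j=\dd^{N-1}\mu\;\frac{\dd u_1\cdots\dd u_{N-2}}{u_1\cdots u_{N-1}} .
\]
We trade $r_{N-1}$ for $\ell$, and $(r_N,u)$ for the numbers $\log(a_N^2u_k)$. Defining $\theta_k\in\R$ by $a_N^2u_k|q'(\mu_k)|=A\e^{\theta_k}$, we obtain $\dd^Nr\,\dd^Np=\dd\ell\,\dd p_N\,\dd^{N-1}\mu\,\dd^{N-1}\theta$.

The corner entry of the resolvent gives $w_k(1)w_k(N-1)=a_1\cdots a_{N-2}/q'(\mu_k)$. By the Schur complement formula,
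\[
\chi(\mu_k)=-q'(\mu_k)\big(a_Nw_k(1)+a_{N-1}w_k(N-1)\big)^2=-2A+(-1)^{N-k}\,2A\cosh\theta_k .
\]
Hence, off the null set where some $\theta_k=0$, the roots $x_1<\dots<x_N$ are simple and
\[
\mu_k\in\Gamma_k=\{\mu\in(x_k,x_{k+1}):\ \chi(\mu)(\chi(\mu)+4A)>0\}.
\]
Conversely, such data $(\bx,\ell,\mu)$ determine $p_N=\sum_j x_j-\sum_k\mu_k$, and each $\theta_k$ up to its sign. At fixed $(\ell,\mu)$ the map from $\bx$ to $(p_N,\chi(\mu_1),\dots,\chi(\mu_{N-1}))$ factors through the coefficients of $\chi$. Its Jacobian is $\Delta(\bx)\Delta(\mu)$, where $\Delta$ is the modulus of the Vandermonde determinant. Therefore the image of $\dd^Nr\,\dd^Np$, in terms of ordered eigenvalues and length, has the density
\begin{equation}\label{sov}
\mathcal J(\bx,\ell)=\Delta(\bx)\int_{\Gamma_1\times\dots\times\Gamma_{N-1}}\Delta(\mu)\prod_{k=1}^{N-1}\frac{2\,\dd\mu_k}{\sqrt{\chi(\mu_k)(\chi(\mu_k)+4A)}} .
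\end{equation}
We call $(\bx,\ell)$ \emph{admissible} if all $\Gamma_k$ are nonempty. Admissible data come from a Lax matrix, and $\mathcal J=0$ for all other data.

For admissible data and $0\le b\le 4A$, the polynomial $\chi+b$ has the sign $(-1)^{N-k}$ on $\Gamma_k$, hence $N$ simple real roots. So $\chi(z)\notin[-4A,0]$ for $\im z>0$, and the principal branch
\[
\varphi(z)=\big(1+4A/\chi(z)\big)^{-1/2}
\]
is analytic in the upper half plane. On $(x_k,x_{k+1})$ its boundary values are positive in $\Gamma_k$ and imaginary almost everywhere else. Let $\Psi_k$ be the primitive of $\varphi(z)/(z-x_k)$ with $\Psi_k(z)-\log z\to0$ at infinity. It is continuous up to the real line, since the integrand has only inverse square root singularities. We set
\begin{equation}
M_{jk}=-2\re\Psi_k(x_j).
\end{equation}

\begin{lemma}\label{entries}
Let $\Lambda=1+\ell_-/N$ and $R(x,y)=\log\big(1+N^{-2}(x-y)^{-2}\big)$.

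\noindent(i) For admissible data, $j\neq k$, and $x\in\R$,
\begin{gather}
|M_{jk}-G_{jk}|\le C\big(\Lambda+\log_-|x_j-x_k|\big),\label{off}\\
|M_{jj}|\le|G_{jj}|+\sum_{i\ne j}R(x_j,x_i)+C(\Lambda+\log N),\label{diag}\\
\ell+\sum_i(T+R)(x,x_i)\ge-C\log N-2\Lambda.\label{pos}
\end{gather}
(ii) Let $d=\min_{j\ne k}|x_j-x_k|>0$ and $\gamma=4Nd^{-1}\max_j\e^{-G_{jj}/2}$. If $\gamma\le c$, then $(\bx,\ell)$ is admissible and $\max_{j,k}|M_{jk}-G_{jk}|\le C\sqrt\gamma$.
\end{lemma}

\begin{proof}
(i) Integration along the vertical ray above $x_j$ gives, for $j\ne k$ and any $Y>0$,
\begin{align}
M_{jk}&=G_{jk}+2\re\int_0^\infty\big(\varphi(x_j+\ii y)-1\big)\frac{\ii\,\dd y}{x_j-x_k+\ii y},\label{ray1}\\
M_{jj}&=-2\log Y+2\re\int_0^\infty\big(\varphi(x_j+\ii y)-1_{y>Y}\big)\frac{\dd y}{y}.\label{ray2}
\end{align}
The function $|\chi(x_j+\ii y)|/y$ is increasing. Define $y_j>0$ by $|\chi(x_j+\ii y_j)|=4A$. Then $y_j^N\le4A$, so $\log y_j\le\Lambda$. At $y=vy_j$ the ratio $|\chi|/4A$ is at most $v$ if $v<1$, and at least $v$ if $v>1$. Thus
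\[
|\varphi|\le\big(v/(1-v)\big)^{1/2}\quad(v<1),\qquad |\varphi-1|\le(1-1/v)^{-1/2}-1\quad(v>1).
\]
Insert these bounds in \eqref{ray1}, and in \eqref{ray2} with $Y=y_j$. With $D=|x_j-x_k|/y_j$ we get
\begin{equation}\label{rough}
|M_{jj}+2\log y_j|\le C,\qquad |M_{jk}-G_{jk}|\le C\min\big(1+\log_-D,\ D^{-1/2}\big),
\end{equation}
where the bound $D^{-1/2}$ uses $D^2+v^2\ge Dv$. This proves \eqref{off}. If $y_j\le1/N$, then
\[
0\le-2\log y_j=\ell-2\log4+\sum_{i\ne j}\log\big((x_j-x_i)^2+y_j^2\big)\le G_{jj}+\sum_{i\ne j}R(x_j,x_i).
\]
Otherwise $|\log y_j|\le\Lambda+\log N$. This proves \eqref{diag}.

Now take a Lax matrix with the given data and reverse the sign of its smallest $a_j$. This perturbation has rank two and norm at most $2A^{1/N}$, and it turns $\chi$ into $\chi+4A$. Hence $|1+4A/\chi(z)|\le(1+2A^{1/N}/\im z)^2$. At $z=x+\ii/N$ this gives $A/|\chi(z)|\le CN^2\e^{\ell_-/N}$. The left side of \eqref{pos} equals $2\log(|\chi(z)|/A)$, and \eqref{pos} follows.

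(ii) We have $|\chi'(x_j)|=A\e^{G_{jj}/2}$. Therefore $|\chi(x_j+d/2N)|\ge d|\chi'(x_j)|/4N\ge A/\gamma>4A$, which is admissibility. Put $Y=4\e^{-G_{jj}/2}$. Then $y_j\le Y\le\gamma d/N$, and \eqref{rough} settles the case $j\ne k$.

For the diagonal write $y=vY$. Then
\[
\frac{\chi(x_j+\ii y)}{4A}=\pm\ii v\prod_{k\ne j}\Big(1+\frac{\ii y}{x_j-x_k}\Big).
\]
The product has modulus at least $1$, and it equals $1+O(\gamma v)$ for $v\le\gamma^{-1/2}$. The function $F(\zeta)=(1+1/\zeta)^{-1/2}$ satisfies $|\zeta F'(\zeta)|\le C$ in a sector around the imaginary axis. So $|\varphi-F(\pm\ii v)|$ is at most $C\gamma v$ for $v\le\gamma^{-1/2}$, and at most $C/v$ for larger $v$. Replacing $\varphi$ by $F(\pm\ii v)$ in \eqref{ray2} thus costs $C\sqrt\gamma$. Since $F(\zeta)/\zeta$ has the primitive $2\log(\sqrt\zeta+\sqrt{1+\zeta})$, the resulting value is $-2\log Y+2\log4=G_{jj}$.
\end{proof}

For an $N\times N$ matrix $X$ and $\one=(1,\dots,1)^{\mathrm T}$ define
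\begin{equation}
\cD(X)=-\frac1N\det\begin{pmatrix}X&\one\\ \one^{\mathrm T}&0\end{pmatrix}=\frac1N\,\one^{\mathrm T}\operatorname{adj}(X)\,\one .
\end{equation}
It is homogeneous of degree $N-1$, and it is unchanged if a constant is added to all entries of one row or one column. If $X\one=t\one$ with $t\ne0$, then $\cD(X)=t^{-1}\det X$.

\begin{proposition}\label{density}
For admissible data, $\mathcal J=N\cD(M)$.
\end{proposition}

\begin{proof}
Consider the matrix with rows $((x_k-\mu_i)^{-1})_k$, $i<N$, and last row $\one^{\mathrm T}$. By Cauchy's formula, for interlacing $\mu$ its determinant is $\pm\Delta(\bx)\Delta(\mu)/\prod_i|\chi(\mu_i)|$, with a sign depending only on $N$. Integrating row $i$ against $2\varphi(\mu_i)\dd\mu_i$ over $\Gamma_i$ produces the row $(M_{i+1,k}-M_{i,k})_k$. Subtracting successive rows in the definition of $\cD(M)$, we see that \eqref{sov} equals $\pm N\cD(M)$, again with a sign depending only on $N$. For fixed $\bx$ and $\ell\to\infty$, Lemma \ref{entries}(ii) gives $M=\ell I+O(1)$. So the sign is $+$.
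\end{proof}

\section{Mean-field estimates}\label{sec4}

Fix $(V,P)\in\cC_K$. Let $\rho=\varrho/P$, and denote by $\|\cdot\|_p$ and $(\cdot,\cdot)$ the norm of $L^p(\rho)$ and the corresponding pairing. For a kernel $f$ we set
\[
\|f\|_*=\sup_y\|f(\cdot,y)\|_4,\qquad [f]_j=\frac1N\sum_{k\ne j}f(x_j,x_k).
\]
Further let
\[
S(x,y)=P\big(T(x,y)-T\rho(y)\big),\qquad \sS u=S(u\rho),\qquad U(x,y)=\omega(x)+\log_-|x-y| .
\]
The kernel $S$ is centered, $\int S(x,y)\rho(x)\dd x=0$. The next lemma is proved in the Appendix.

\begin{lemma}\label{facts}
(i) $|T\rho-\omega|\le C$ and $|S|\le CU$. The densities $\rho,\nu$ are bounded by $C$, and $\sup_y\int\e^{cU(x,y)}(\rho+\nu)(x)\dd x\le C$. In particular $\|S\|_*\le C$ and $\|\sS u\|_4\le C\|u\|_1$.

\noindent(ii) The function $h=1+S\nu$ satisfies $\nu=h\rho$ and $h_0\omega\le h\le C\omega$ on $\R$, where $h_0\in(0,1]$ depends only on $K$.

\noindent(iii) If $\psi\in L^4(\rho)$ is real, $\rho(\psi)=0$, and $0\le s\le2$, then $\|\psi\|_4\le C\|\psi-s\sS\psi\|_4$.

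\noindent(iv) There is a Borel map $y\mapsto\bar y$ of $\R$ with at most $\sqrt N$ values such that $\bar S(x,y)=S(x,\bar y)$ satisfies $\|S-\bar S\|_*=o(1)$.
\end{lemma}

From now on the eigenvalues are labelled at random. We replace $\ell$ by a new variable $t$ and rescale the matrices,
\[
t=\frac PN\Big(\ell+\sum_kT\rho(x_k)\Big),\qquad \sM_{jk}=\frac PN\big(M_{jk}+T\rho(x_k)\big),\qquad \sG_{jk}=\frac PN\big(G_{jk}+T\rho(x_k)\big).
\]
Then $\sG_{jj}=t+[S]_j$, and $\sG_{jk}=-S(x_j,x_k)/N$ for $j\ne k$. By \eqref{tba}, $\e^{N\lambda-P\ell-\sum_jV(x_j)}=\e^{-Nt}\prod_j\varrho(x_j)$. Hence Proposition \ref{density} shows that the GGE, multiplied by $\e^{N\lambda}Z_N$, has the image
\begin{equation}\label{image}
1_{\mathrm{adm}}\,\cD(\sM)\,\dd Q,\qquad \dd Q=c_N\,\e^{N(1-t)}\dd t\,\rho^{\otimes N}(\dd\bx),\qquad c_N=\frac{N^N\e^{-N}}{(N-1)!}\le\sqrt N,
\end{equation}
where $1_{\mathrm{adm}}$ is the indicator of admissible data. In the same variables \eqref{gaudinlaw} becomes $\cD(\sG)\dd Q$. We write $\E$ for integration against $\rho^{\otimes N}$.

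For complex $s$ with $|s|\le2$ we introduce the interpolation
\begin{equation}
\sG^s=s\,\sG+(1-s)\operatorname{diag}\big(h(x_j)+t-1\big).
\end{equation}
We first bound the determinants by products. Let $\Omega=N^{-1}\sum_k\omega(x_k)\ge1$. Integrate \eqref{pos} against $\rho$ and use $\int R(x,y)\dd x=2\pi/N$. For admissible data this gives
\begin{equation}\label{tlower}
\Lambda\le C\Omega,\qquad Nt\ge-C(\log N+\Omega).
\end{equation}
With a sufficiently large constant $C$ set
\[
f_N(x,y)=C\big(N^{-1/4}\omega(x)+U1_{U>N^{1/4}}+R\big),\qquad W_s=\prod_{j=1}^N\big(|\sG^s_{jj}|+[f_N]_j\big).
\]
Then $\|f_N\|_*=o(1)$, and each factor of $W_s$ is at least $1/N$.

The off-diagonal entries of $\sG^s$ are bounded by $CU(x_j,x_k)/N$. We estimate those with $U\le N^{1/4}$ in the Euclidean norm and the others by their sum. It follows that the Euclidean norm of row $j$ of $\sG^s$ is at most the $j$-th factor of $W_s$. By \eqref{off}, \eqref{diag}, and \eqref{tlower},
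\[
|\sM_{jk}|\le \frac{C(\Omega+U(x_j,x_k))}{N},\qquad |\sM_{jj}|\le|\sG_{jj}|+C[R]_j+\frac{C(\Omega+\log N+\omega(x_j))}{N}.
\]
So row $j$ of $\sM$ has norm at most $\max(1,\Omega N^{-1/4})$ times the $j$-th factor of $W_1$. Now $N\cD(X)$ is the sum over $j$ of the determinants of $X$ with row $j$ replaced by $\one^{\mathrm T}$. Hadamard's inequality yields
\begin{equation}\label{had}
|\cD(\sG^s)|\le N^2W_s,\qquad |\cD(\sM)|\le N^2\max(1,\Omega N^{-1/4})^NW_1 .
\end{equation}
Exchanging one row at a time, we also get, for admissible data with $\Omega\le N^{1/4}$,
\begin{equation}\label{haddiff}
|\cD(\sM)-\cD(\sG)|\le N^4\,W_1\max_{j,k}|\sM_{jk}-\sG_{jk}| .
\end{equation}

The logarithmic singularities in $W_s$ are handled by the following inequality.

\begin{lemma}\label{product}
Let $u\ge0$ be a function, $f\ge0$ a kernel, and $m=\sup_y\|f(\cdot,y)\|_2$. Then $\E\prod_j(u(x_j)+[f]_j)\le(\|u\|_1+m)^N$.
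\end{lemma}

\begin{proof}
In each term of the expanded product, every index $j$ selects either $u(x_j)$ or a partner $k\ne j$, with weight $f(x_j,x_k)/N$. Successively integrate out variables which are not the partner of any remaining index. Each gives a factor $\|u\|_1$ or at most $m/N$. The indices left at the end form cycles of lengths $n\ge2$. A cycle gives $N^{-n}$ times the trace of the $n$-th power of an operator with Hilbert-Schmidt norm at most $m$, hence at most $(m/N)^n$. Summing over the selections proves the claim.
\end{proof}

Let $\hat\nu_\bx=N^{-1}\sum_k\delta_{x_k}$ be the empirical measure, and define
\begin{equation}
\psi_\bx=S\hat\nu_\bx-S\nu,\qquad u_\bx=|h+t-1+s\psi_\bx|,\qquad \delta_\bx=\|u_\bx\|_1-t .
\end{equation}
We have $\rho(\psi_\bx)=0$ and $\|\psi_\bx\|_4\le C$. The function $h+t-1+s\psi_\bx$ has mean $t$. So $\delta_\bx\ge0$ measures the loss caused by taking its modulus.

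\begin{lemma}\label{meanfield}
Let $E\subset\R^N$ be a Borel set and $|s|\le2$.

\noindent(a) For all $t\in\R$, $\ \E[1_EW_s]\le\e^{o(N)}\sup_{\bx\in E}(t+\delta_\bx+o(1))^N$.

\noindent(b) If $|t-1|\le h_0/2$ and $\re s\ge0$, then
\[
\e^{N(1-t)}\,\E[1_EW_s]\le\exp\Big[N\sup_{\bx\in E}\big(C\delta_\bx-c\|\psi_\bx\|_4^2\big)+o(N)\Big].
\]
(c) If $|t-1|\le\epsilon\le1$ and $\|\psi_\bx\|_4\le\epsilon$ on $E$, then $\E[1_EW_1]\le\e^{C\epsilon N+o(N)}\,\nu^{\otimes N}(E)^{1/2}$.
\end{lemma}

\begin{proof}
Two configurations have the same \emph{type} if their vectors $(\bar x_1,\dots,\bar x_N)$ agree up to order. There are at most $(N+1)^{\sqrt N}=\e^{o(N)}$ types. We may thus assume that all points of $E$ have the type of one $\bx^*\in E$. Write $\hat\nu,\psi,u,\delta$ for the quantities belonging to $\bx^*$. For almost every $\bx\in E$,
\[
[S]_j-S\hat\nu(x_j)=[S-\bar S]_j+(\bar S-S)\hat\nu(x_j)-N^{-1}\bar S(x_j,x_j).
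\]
The last two terms are fixed functions of $x_j$ with $L^4$ norm $o(1)$, by Lemma \ref{facts}(i),(iv). A function of $x_j$ can be written as $[f]_j$ with a kernel independent of $y$. Since $\sG^s_{jj}=h(x_j)+t-1+s([S]_j-S\nu(x_j))$, we obtain on $E$
\begin{equation}\label{frozen}
W_s\le\prod_j\big(u(x_j)+[f]_j\big),\qquad\|f\|_*=o(1),
\end{equation}
where $u$ and $f\ge0$ do not depend on $\bx$. Lemma \ref{product} proves (a).

(b) For real $g$ with $\|g\|_{4/3}\le1$ let $b(y)=(g,S(\cdot,y)-S\hat\nu)$. Then $|b|\le C\|g\|_{4/3}$, and on $E$
\[
N^{-1}\sum_jb(x_j)=\big(g,(S-\bar S)(\hat\nu_\bx-\hat\nu)\big)=o(1).
\]
We may therefore insert $\prod_j\e^{b(x_j)}$ in \eqref{frozen} at the cost $\e^{o(N)}$. By Lemma \ref{product},
\[
\E[1_EW_s]\le\e^{o(N)}\big(\rho(u\e^b)+o(1)\big)^N .
\]
Since $\rho(u)=t+\delta\le C$, a second order expansion gives
\[
\rho(u\e^b)\le t+\delta+(g,\Xi)+C\|g\|_{4/3}^2,\qquad \Xi=\sS u-(t+\delta)S\hat\nu ,\qquad \|\Xi\|_4\le C.
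\]
For $0<\theta\le c$ choose $g$ with $\|g\|_{4/3}=\theta\|\Xi\|_4$ and $(g,\Xi)=-\theta\|\Xi\|_4^2$. Then $\rho(u\e^b)\le t+\delta-\frac\theta2\|\Xi\|_4^2$.

To bound $\Xi$ from below, write $u=h+t-1+(\re s)\psi+w$, where $w\ge0$ and $\rho(w)=\delta$. Since $S\hat\nu=\sS h+\psi$,
\[
\Xi=-\big(\psi-(\re s)\sS\psi\big)+(t-1)\sS1+\sS w-(t-1+\delta)S\hat\nu .
\]
By Lemma \ref{facts}(iii) and $\delta\le C$, it follows that $\|\Xi\|_4^2\ge c\|\psi\|_4^2-C(t-1)^2-C\delta$. Hence
\[
\rho(u\e^b)\le t+C\delta-c\theta\|\psi\|_4^2+C\theta(t-1)^2 .
\]
Finally use $\log X\le\log t+(X-t)/t$, and $1-t+\log t\le-(t-1)^2/3$ for $|t-1|\le\frac12$. A sufficiently small fixed $\theta$ gives (b).

(c) Here $u\le h+|t-1|+|\psi|$. So \eqref{frozen} holds with $u$ replaced by $h$ and with $\|f\|_*\le3\epsilon+o(1)$. Moreover,
\[
(h(x_j)+[f]_j)^2/h(x_j)\le h(x_j)+[2f+f^2/h_0]_j .
\]
By the Cauchy-Schwarz inequality and Lemma \ref{product},
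\[
\E[1_EW_1]^2\le\E\Big[1_E\prod_jh(x_j)\Big]\,(1+C\epsilon+o(1))^N .
\]
The first factor on the right is $\nu^{\otimes N}(E)$.
\end{proof}

\section{Forest expansion, free energy}\label{sec5}

Let
\begin{equation}\label{defA}
\cA=\{(\bx,t):\ |t-1|\le\epsilon,\ \|\psi_\bx\|_4\le\epsilon\}.
\end{equation}
The next two propositions hold for every $\epsilon\in(0,h_0/2]$ below a threshold depending only on $K$, with some $c_\epsilon>0$ and all $N\ge C_\epsilon$. These constants depend only on $K$ and $\epsilon$. We fix one such $\epsilon$. In view of \eqref{image}, the two propositions together prove Theorem \ref{main}.

\begin{proposition}
$\int\big|1_{\mathrm{adm}}\cD(\sM)-1_\cA\cD(\sG)\big|\,\dd Q\le\e^{-c_\epsilon N}$.
\end{proposition}

\begin{proof}
\emph{Step 1: admissible data with $\Omega>N^{1/4}$.} Let $f=|S|+f_N$. Then $\|f\|_*\le C$ and $W_1\le(1+|t|)^N\prod_j(1+[f]_j)$. We use \eqref{had} and integrate over the range of $t$ allowed by \eqref{tlower}. The integral of $|\cD(\sM)|$ over this region is at most
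\[
C^N\,\E\Big[1_{\Omega>N^{1/4}}\,\Omega^N\e^{C\Omega}\prod_j(1+[f]_j)\Big].
\]
Choose $c_0>0$ with $\|\e^{c_0\omega}\|_4\le C$. For $N\ge C$ and $\Omega>N^{1/4}$,
\[
\Omega^N\e^{C\Omega}\le\e^{-c_0N^{5/4}/2}\prod_j\e^{c_0\omega(x_j)} .
\]
By Lemma \ref{product} the contribution is at most $C^N\e^{-c_0N^{5/4}/2}$.

\emph{Step 2: admissible data outside $\cA$ with $\Omega\le N^{1/4}$.} Take $s=1$. By \eqref{pos} and \eqref{tlower},
\[
h+t-1+\psi_\bx=\frac PN\Big(\ell+\sum_kT(\cdot,x_k)\Big)\ge-PR\hat\nu_\bx-o(1).
\]
Hence $\delta_\bx=o(1)$. By \eqref{had} and Lemma \ref{meanfield}(a), the region $|t-1|>\epsilon$ contributes at most
\[
\e^{o(N)}\int_{|t-1|>\epsilon}\e^{N(1-t)}\max(0,t+o(1))^N\,\dd t\le\e^{-c_\epsilon N}.
\]
By Lemma \ref{meanfield}(b), the region $|t-1|\le\epsilon$, $\|\psi_\bx\|_4>\epsilon$ contributes at most $\e^{-c\epsilon^2N+o(N)}$.

\emph{Step 3: the set $\cA$.} Put $\eta=h_0/(20K)$. Call $\bx$ \emph{good} if $\Omega\le N^{1/4}$ and, for all $j\ne k$,
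\[
\omega(x_j)\le\eta N,\qquad |x_j-x_k|\ge\e^{-\eta N},\qquad 1+[S]_j\ge\tfrac34h(x_j).
\]
Under $\nu^{\otimes N}$ the probability of not being good is at most $\e^{-c_1N}$, with $c_1>0$ independent of $\epsilon$. For the first three conditions this holds because $\nu$ is bounded and $\nu(\e^{c\omega})\le C$. For the last one, condition on $x_j=x$. The variables $S(x,x_k)/h(x)$, $k\neq j$, are independent with mean $1-1/h(x)$, and their moduli are at most $C(1+\log_-|x-x_k|)$. They have an exponential moment bounded uniformly in $x$, so Bernstein's inequality applies.

By \eqref{had} and Lemma \ref{meanfield}(c), the points of $\cA$ which are not good contribute at most $\e^{(C\epsilon-c_1/2)N+o(N)}$ to the integral of $|\cD(\sG)|$. The same bound holds for the part of the integral of $|\cD(\sM)|$ over these points which is not covered by Step 1.

At a good point of $\cA$ we have $\sG_{jj}\ge h_0/4$, and thus
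\[
G_{jj}=\frac NP\sG_{jj}-T\rho(x_j)\ge4\eta N-C .
\]
Lemma \ref{entries}(ii) applies with $\gamma\le CN\e^{-\eta N}$. In particular the point is admissible. By \eqref{haddiff} and Lemma \ref{meanfield}(c), the integral of $|\cD(\sM)-\cD(\sG)|$ over the good points is at most $\e^{(C\epsilon-\eta/2)N+o(N)}$. Both bounds of this step are exponentially small once $\epsilon$ is small.
\end{proof}

\begin{proposition}
$\big|\int_\cA\cD(\sG)\,\dd Q-1\big|\le\e^{-c_\epsilon N}$.
\end{proposition}

\begin{proof}
We first prove the exact identity
\begin{equation}\label{forest}
\E\,\cD(\sG^s)=t^{N-1},\qquad t\ne0 .
\end{equation}
Subtract $(1-s)(h(x_j)-1)/N$ from each entry of row $j$, for every $j$. This does not change $\cD$. With $e_j$ the unit vectors, row $j$ of the new matrix $X$ is
\[
t\,e_j+\frac1N\sum_{k\ne j}S^s(x_j,x_k)(e_j-e_k),\qquad S^s(x,y)=sS(x,y)+(1-s)(h(x)-1).
\]
Since $X\one=t\one$, we have $\cD(\sG^s)=t^{-1}\det X$. Expand the determinant by multilinearity, so that each $j$ selects either $te_j$ or a partner $k$. If the selections contain a cycle, the corresponding vectors $e_j-e_k$ sum to zero and the term vanishes. Otherwise they form a forest. A forest with at least one edge has an index $j$ which selects a partner $k$ but is selected by no one. Then $x_j$ occurs only in $S^s(x_j,x_k)$, whose integral against $\rho(x_j)\dd x_j$ is zero. All terms are integrable by Lemma \ref{product}. Only $t^N$ survives, which is \eqref{forest}.

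It remains to restrict \eqref{forest} to $\cA$. At $s=1$ we have no useful bound on $|\cD(\sG)|$ outside $\cA$, because $\delta_\bx$ need not be small for inadmissible data. We therefore consider the polynomial
\[
F(s)=\int_\cA\cD(\sG^s)\,\dd Q-1
\]
on the rectangle $0\le\re s\le\frac32$, $|\im s|\le\sigma$, where $\sigma\in(0,1]$ is small and depends only on $K$. For $|t-1|\le\epsilon$ we have $h+t-1\ge h_0/2$.

\emph{On the left side of the rectangle} $s$ is imaginary, and $\delta_\bx\le\sigma^2\|\psi_\bx\|_2^2/h_0$ for every $\bx$. For small $\sigma$, \eqref{had} and Lemma \ref{meanfield}(b) show that dropping the constraint $\|\psi_\bx\|_4\le\epsilon$ changes $F(s)$ by at most $\e^{-c\epsilon^2N+o(N)}$. By \eqref{forest} the integral then becomes
\[
\int_{|t-1|\le\epsilon}\frac{N^N}{(N-1)!}\,t^{N-1}\e^{-Nt}\dd t .
\]
This is the probability that the mean of $N$ independent unit exponential variables is within $\epsilon$ of $1$. Hence $|F(s)|\le\e^{-c_\epsilon N}$ on this side.

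\emph{On the whole rectangle} we use the pointwise inequality
\[
|a+s\psi|-\re(a+s\psi)\le C\big(\sigma^2\psi^2+|\psi|^3\big),\qquad a\ge h_0/2,\ \psi\in\R .
\]
To verify it, note that for $|\psi|\le h_0/8$ the real part is at least $h_0/4$, so the left side is at most $2\sigma^2\psi^2/h_0$. For $|\psi|>h_0/8$ the left side is at most $4|\psi|\le C|\psi|^3$. Thus $\delta_\bx\le C(\sigma^2+\epsilon)\|\psi_\bx\|_4^2$ on $\cA$. For small $\sigma$ and $\epsilon$, Lemma \ref{meanfield}(b) gives $|F(s)|\le\e^{o(N)}$.

Let $\vartheta>0$ be the harmonic measure of the left side of the rectangle, seen from $s=1$. It depends only on $\sigma$. Since $\log|F|$ is subharmonic, $\log|F(1)|\le-\vartheta c_\epsilon N+o(N)$.
\end{proof}

\section{GGE averages, Poisson statistics}

Both remaining theorems rest on the uniformity of \eqref{mainbound}.

\begin{proof}[Proof of Theorem \ref{averages}]
For real $z$ with $|z|<c$ we have $(V+zf,P+z\kappa)\in\cC_{2K}$. Hence
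\[
\Phi(z)=\e^{N\lambda(z)}Z_N(V+zf,P+z\kappa)-1
\]
is analytic in the disc $|z|<c$, and $|\Phi|\le\e^{-cN}$ on its real diameter. The modulus of the partition function at $z$ is at most its value at $\re z$, so $|\Phi|\le\e^{CN}$ in the disc. In either half disc, the harmonic measure of the arc seen from $z$ is at most $C|z|$. By subharmonicity, $|\Phi|\le\e^{-cN/2}$ in a smaller disc whose radius depends only on $K$. Cauchy's estimates for $\log(1+\Phi)$ prove the claim on cumulants. For \eqref{tv} take $k=1$, first with $\kappa=0$ and arbitrary $|f|\le1$, then with $f=0$ and $\kappa=1$.

Now assume $V/\omega\to\infty$. For each even $m$ there is $b_m>0$ with $(V-\log(1+b_mx^m),P)\in\cC_{2K}$. By \eqref{mainbound},
\[
b_m\langle\tr L_N^m\rangle_N\le\Big\langle\prod_j(1+b_mx_j^m)\Big\rangle_N\le\e^{CN},
\]
with $C$ independent of $m$. Also $\nu(x^m)<\infty$, by \eqref{tba} and Lemma \ref{facts}. H\"older's inequality gives
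\[
|\nu_N(x^n)-\nu(x^n)|\le\|\nu_N-\nu\|_{\mathrm{TV}}^{1-n/m}\big((\nu_N+\nu)(x^m)\big)^{n/m},
\]
and it suffices to take $m/n$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
We have $(V+f,P)\in\cC_{K'}$ with $K'=K\e^K$. Applying \eqref{mainbound} twice,
\[
\log\big\langle\e^{-\tr f(L_N)}\big\rangle_N=-N\big(\lambda(V+f,P)-\lambda(V,P)\big)+O(\e^{-cN}).
\]
Thus \eqref{laplace} follows from the estimate
\begin{equation}\label{small}
\big|\lambda(V+f,P)-\lambda(V,P)+\nu(\e^{-f}-1)\big|\le C\|f\|_\infty^2\,\nu(B)^2\log\frac2{\nu(B)},
\end{equation}
which is proved in the Appendix.

Let $F\ge0$ be continuous with compact support, and enlarge $K$ so that $F\le K$. For (i) take $f(x)=F(N(\mathcal N(x)-u))$. The image of $\nu$ under $\mathcal N$ is uniform on $[0,1]$. So $\nu(B)=O(1/N)$, the right side of \eqref{laplace} is $O(N^{-1}\log N)$, and
\[
N\nu(\e^{-f}-1)=\int_{-Nu}^{N(1-u)}\big(\e^{-F(y)}-1\big)\dd y .
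\]
Hence the Laplace functionals converge to the Poisson one. For (ii) take $f(x)=F(N(x-E))$ and use the definition of a Lebesgue point. For (iii) take $f=-\theta n_N^{-1/2}1_{B_N}$ with $\theta\in\R$. The right side of \eqref{laplace} tends to zero, and $N\nu(\e^{-f}-1)=\theta\sqrt{n_N}+\frac12\theta^2+O(n_N^{-1/2})$. So the moment generating functions converge to the Gaussian one.
\end{proof}

\section{Toda chain with a hard spectral wall}\label{sec7}

In thermal equilibrium the partition function factorizes and there is no finite size correction. The following example has a nonzero correction and can still be solved. It uses the bidiagonal factorization familiar from the Laguerre ensembles \cite{DE02,GGGM22}.

\begin{proposition}
Let $V(x)=x$ for $x\ge0$ and $V(x)=\infty$ for $x<0$. For each $P>0$, as $N\to\infty$ through even values,
\[
1-\e^{N\lambda}Z_N=q^{N}\e^{O(\sqrt N)},\qquad q=\frac{\Gamma(P+\frac12)^2}{\Gamma(P)\Gamma(P+1)}\in(0,1).
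\]
\end{proposition}

\begin{proof}
Substitute $p_j=y_j+z_{j-1}$ and $a_j^2=y_jz_j$, with $N$-periodic $y_j,z_j>0$. The quadratic form of $L_N$ becomes $\sum_j(\sqrt{y_j}\,v_j+\sqrt{z_j}\,v_{j+1})^2\ge0$. We claim that each positive definite $L_N$ has exactly two preimages.

Writing $y_j=a_jf_{j+1}/f_j$, preimages correspond, up to scaling, to positive solutions of
\[
p_jf_j=a_jf_{j+1}+a_{j-1}f_{j-1},\qquad f_{j+N}=mf_j .
\]
For even $N$ the Floquet multipliers satisfy $m+m^{-1}=2+A^{-1}\det L_N>2$. So there are exactly two Floquet solutions up to scaling, both real and with $m>0$. Reversing the signs of all $a_j$ gives a matrix unitarily equivalent to $L_N$. It has a positive periodic ground state $\phi$, with eigenvalue $E>0$. The ratio $g=f/\phi$ obeys
\[
E\phi_jg_j=a_j\phi_{j+1}(g_{j+1}-g_j)+a_{j-1}\phi_{j-1}(g_{j-1}-g_j),
\]
so it has no positive local maximum. Its sign pattern is periodic. Hence $g$ is positive everywhere if it is positive somewhere, which proves the claim.

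At fixed $a$, the matrix $\partial p_j/\partial\log y_k$ has determinant $\prod_jy_j-\prod_jz_j$. Let $Y,Y'$ be independent, each a product of $N$ independent Gamma$(P)$ variables. With $\mathbf E$ their expectation,
\[
Z_N=\tfrac12\Gamma(P)^{2N}\,\mathbf E|Y-Y'|=\Gamma(P)^{2N}\big(P^N-\mathbf E\min(Y,Y')\big).
\]
Write $\min(Y,Y')=\sqrt{YY'}\,\e^{-|\log(Y/Y')|/2}$. After tilting by $\sqrt{YY'}$, the variable $\log(Y/Y')$ is a sum of $N$ i.i.d.\ centered terms of finite variance. By Jensen's inequality for the lower bound,
\[
\mathbf E\min(Y,Y')=\big(\Gamma(P+\tfrac12)/\Gamma(P)\big)^{2N}\e^{O(\sqrt N)} .
\]
Strict log-convexity of $\Gamma$ gives $q<1$. Comparing exponential rates with \eqref{mainbound} yields $\e^{-\lambda}=P\,\Gamma(P)^2$, and the assertion follows.
\end{proof}

\section{Conclusions}

Under the growth condition \eqref{class}, the TBA gives the free energy and the mean DOS of the finite Toda ring with exponential accuracy, and it determines the local eigenvalue statistics. No smoothness of the potential is required.

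The proof does not identify the best constant $c$ for a given GGE. For polynomial $V$ this constant should be related to the inverse correlation length, and it would be of interest to express it through the TBA. We have treated only the ensemble at given pressure. Observables which depend on the eigenvectors, such as the currents, are not covered.

\appendix
\section{Appendix: TBA equation, perturbations}

We prove Proposition \ref{ptba}, Lemma \ref{facts}, and \eqref{small}. Only the notation of Section \ref{sec4} is used. Let $\rho_0=\e^{-(1/2+1/K)\omega}$. For real $x$ and complex $y$ one has the elementary bounds
\begin{equation}\label{elem}
T(x,y)\le\omega(x)+\omega(y),\quad |T(x,y)-\omega(y)|\le3U(x,y),\quad \int\e^{cU(x,y)}\omega(x)\rho_0(x)\dd x\le C .
\end{equation}
Also $T(x,y)=\int_0^\infty(\e^{-\tau}-\e^{-\tau(x-y)^2})\tau^{-1}\dd\tau$ for real $x,y$, and Gaussian kernels are positive definite. So, whenever the integral converges absolutely,
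\begin{equation}\label{neg}
\iint T(x,y)g(x)g(y)\,\dd x\,\dd y\le0\qquad\text{for real $g$ with }\int g\,\dd x=0 .
\end{equation}

\noindent\textit{Existence and uniqueness.} Let $k(x,y)=\omega(x)+\omega(y)-T(x,y)$, so that $0\le k\le4U$. Let $w=\e^{-V+P\omega}$, so that $w\le C\rho_0$ and $\int w\ge1/K$. Equation \eqref{tba} says that $\varrho$ is a fixed point of
\[
\varrho\mapsto P\,w\e^{-k\varrho}\Big/\int w\e^{-k\varrho}\dd x .
\]
For any density of mass $P$ the denominator is at least $c$, by Jensen's inequality and \eqref{elem}. The map therefore preserves a set $\{0\le\varrho\le C\rho_0,\ \int\varrho=P\}$, which is convex, and compact and metrizable in the weak topology of $L^1$. On this set weak convergence implies pointwise convergence of $k\varrho$, so the map is continuous. The Schauder-Tychonoff theorem provides a fixed point. Then $\lambda=\log(P/\int w\e^{-k\varrho})-\varrho(\omega)$ satisfies $|\lambda|\le C$.

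For two solutions, \eqref{neg} gives $\int_{V<\infty}(\varrho_1-\varrho_2)\log(\varrho_1/\varrho_2)\le0$, hence they coincide. The bounds on $\rho$, $T\rho$, and $S$ in Lemma \ref{facts}(i) follow from \eqref{elem} and $\rho\le C\rho_0$.

\medskip\noindent\textit{The operator $\sS$.} It maps $L^2(\rho)$ into the functions of mean zero, on which it is symmetric and nonpositive by \eqref{neg}. Hence $\|\psi\|_2\le\|\psi-s\sS\psi\|_2$ if $\rho(\psi)=0$ and $s\ge0$. Together with $\|\sS\psi\|_4\le C\|\psi\|_2$ this proves Lemma \ref{facts}(iii). It also shows that $1-\sS$ is invertible on $L^2(\rho)$, with an inverse of norm at most $C$.

The functions $T(\cdot,y)-\omega(y)$ are bounded in $L^8(\rho_0\dd x)$ and tend pointwise to $-1$ as $|y|\to\infty$. As elements of $L^4(\rho_0\dd x)$ they thus depend continuously on $y\in\R\cup\{\infty\}$, and form a totally bounded set which depends only on $K$. Centering them and multiplying by $P$ gives $S(\cdot,y)$. This proves Lemma \ref{facts}(iv).

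\medskip\noindent\textit{Positivity.} Define $h=(1-\sS)^{-1}1$ and, for the moment, $\nu=h\rho$. Then $\nu(1)=1$, $\|h\|_2\le C$, and
\begin{equation}\label{hrep}
h=\alpha+PT\nu,\qquad \alpha=1-P\nu(T\rho),\qquad|\alpha|\le C .
\end{equation}
This formula extends $h$ continuously to the closed upper half plane, and $h$ is harmonic in the interior. By \eqref{elem}, $|h-P\omega|\le C$ there. So $h$ attains its minimum at a real point $x_0$, and $h(x_0+\ii Y)-h(x_0)\ge1$ for some $0<Y\le C$. By the Poisson representation of the nonnegative harmonic function $h-h(x_0)$, the quotient $(h(x_0+\ii y)-h(x_0))/y$ is nonincreasing in $y$. Thus, with $h_+=\max(h,0)$ and $0<y\le Y$,
\[
\frac1Y\le\frac Py\int\log\Big(1+\frac{y^2}{(x-x_0)^2}\Big)h(x)\rho(x)\dd x\le C\int\log(1+v^{-2})\,h_+(x_0+yv)\,\dd v .
\]
Letting $y\to0$ gives $h(x_0)\ge c$. With $|h-P\omega|\le C$ this yields $h_0\omega\le h\le C\omega$. Once $\nu$ is identified with $\partial_P\varrho$, Lemma \ref{facts} is proved.

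\medskip\noindent\textit{Analyticity.} We seek the solution for $(V+zf,P+z\kappa)$ in the form $\varrho\e^v$, $\lambda+b$. The equations are
\[
v-b-T\big(\varrho(\e^v-1)\big)=-zf,\qquad \varrho(\e^v-1)=z\kappa .
\]
Let $\mathcal X$ be the Banach space of complex Borel functions with norm $\sup|v|/\omega$. By \eqref{elem}, the left sides define an analytic map from a ball of radius $c$ in $\mathcal X\times\mathbb C$ into $\mathcal X\times\mathbb C$, bounded by $C$. Its derivative at the origin is $(v,b)\mapsto(v-b-T(\varrho v),\varrho(v))$.

Setting this equal to $(g,\tau)$ and centering gives $(1-\sS)v=\tau/P+g-\rho(g)$. This determines $v$ in $L^2(\rho)$, then $b$, and then $v=g+b+T(\varrho v)$ in $\mathcal X$. So the derivative has an inverse of norm at most $C$. The inverse function theorem yields a bounded analytic solution for $|z|<c$. It is real for real $z$, and by uniqueness it is then the solution of \eqref{tba}.

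Its derivative at $z=0$ satisfies $v'-b'-T(\varrho v')=-f$ and $\varrho(v')=\kappa$. For $f=0$, $\kappa=1$ we find $v'=h/P$, that is, $\partial_P\varrho=\nu$. In general, integrating against $\nu$ and using \eqref{hrep} gives $b'=\nu(f)+\kappa\alpha/P$. This completes the proof of Proposition \ref{ptba}.

\medskip\noindent\textit{Perturbations on small sets.} Let $f,B$ be as in \eqref{small}. Put $\beta=\nu(B)$, $m=\|f\|_\infty$, and $g=\e^{-f}-1$. Then $|g|\le Cm1_B$ and $\|g\|_1\le Cm\beta$. Write the solution for $(V+f,P)$ as $\varrho(1+\xi)$, $\lambda+b$. Then $\rho(\xi)=0$ and
\[
\xi=\xi_1+\xi_2,\qquad \xi_1=g\e^v,\qquad\xi_2=\e^v-1,\qquad v=b+PT(\xi\rho).
\]
Since $\rho(\xi)=0$, we may subtract $\omega(x)$ from $T(x,y)$ in the last expression. By \eqref{elem},
\begin{equation}\label{vsup}
|v(x)|\le|b|+C\int U(y,x)|\xi(y)|\rho(y)\dd y .
\end{equation}
Both potentials belong to $\cC_{K'}$ with $K'=K\e^K$, so the a priori bounds give $\|v\|_\infty\le C$.

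Next, $v-\rho(v)=\sS\xi$. Let $\xi_i^\circ=\xi_i-\rho(\xi_i)$. Using $\rho(\xi_2)=-\rho(\xi_1)$ and $(\xi_2^\circ,\sS\xi_2^\circ)\le0$, we obtain
\[
c\|v\|_2^2\le(\xi_2,v)\le-\rho(\xi_1)\rho(v)+(\xi_2^\circ,\sS\xi_1^\circ)\le C\|g\|_1\|v\|_2 .
\]
Hence $\|v\|_2\le Cm\beta$, and then $\|v\|_4\le|\rho(v)|+C\|\xi\|_1\le Cm\beta$.

By \eqref{hrep}, $\nu(v)=b+\nu(\xi)$, which means
\begin{equation}\label{bid}
b+\nu(g)=-\nu\big(g(\e^v-1)\big)-\nu(\e^v-1-v).
\end{equation}
The last term is at most $C\|h\|_2\|v\|_4^2\le Cm^2\beta^2$ in modulus. In particular $|b|\le Cm\beta$. Splitting at $U=C\log(2/\beta)$ and using \eqref{elem} gives $\int_BU(y,x)\rho(y)\dd y\le C\beta\log(2/\beta)$. So \eqref{vsup} improves to $\|v\|_\infty\le Cm\beta\log(2/\beta)$. Inserting this in the first term on the right of \eqref{bid} proves \eqref{small}.

\end{document}
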